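# THE DIAMETER TERMINATION CRITERION AT EVERY SMALL ACCURACY: SHARP INTEGRAL TESTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the approximation of a continuous linear operator from information with bounded noise. Kacewicz and Plaskota proved that, for a dense set of inputs and along some sequence $\varepsilon\to0$, ideal stopping at accuracy $\psi(\varepsilon)=o(\varepsilon)$ costs at least the minimal diameter criterion cost at accuracy $\varepsilon$. We determine the nondecreasing $\psi$ for which, in every problem, this bound holds at *all* small $\varepsilon$. If $\int_0^1(\psi(\varepsilon)/\varepsilon)\,d\varepsilon/\varepsilon<\infty$, it holds for every deterministic adaptive method on a dense set of inputs, with suitable admissible noise. If $\int_0^1(\psi(\varepsilon)/\varepsilon)^{1/2}d\varepsilon/\varepsilon<\infty$, it holds outside a Haar null set for every nonadaptive method that is measurable or has positive noise bounds. A single problem shows that both conditions are necessary. We also remove the growth assumption from the corresponding upper bound whenever the minimal cost is finite and unbounded.

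## 1. INTRODUCTION

Suppose that $S(f)$, where $S$ is a continuous linear operator, is to be recovered from a stream of noisy values of linear functionals at $f$, each paid for according to its precision. An observer who knew $f$ would stop as soon as the error had fallen below $\varepsilon$ for good. Write $\mathbb C(f,\varepsilon)$ for the cost of this ideal rule. A rule that needs no knowledge of $f$ is the *diameter termination criterion*, which stops when the diameter of the information is small enough. Write $\mathrm{MC}^d(\varepsilon)$ for its minimal cost.

The main theorem of Kacewicz and Plaskota [8, Theorem 4.3] compares the two. Let $\mathrm{MC}^d$ be finite and $\psi(\varepsilon)=o(\varepsilon)$. Then for each nonadaptive method there is a dense set of $f$ such that

$$\mathbb C(f,\psi(\varepsilon))\ge \mathrm{MC}^d(\varepsilon)\tag{1.1}$$

for *some* arbitrarily small values of $\varepsilon$. These values may be extremely sparse, and a dense set may be very small. The theorem therefore leaves room for the diameter criterion to be wasteful at nearly all accuracies, or for nearly all inputs.

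Our aim is to prove (1.1) for *all* sufficiently small $\varepsilon$, and to find exactly what this requires of $\psi$. For nondecreasing $\psi$ put

$$I_q(\psi)=\int_0^1\Big(\frac{\psi(\varepsilon)}{\varepsilon}\Big)^q\,\frac{d\varepsilon}{\varepsilon}.$$

The results are as follows. In §4 we show that $I_1(\psi)<\infty$ gives (1.1) at all small $\varepsilon$ on a dense set, for an arbitrary adaptive method and suitable noise (Theorem 4.1). This contains the theorem of [8]. For nonadaptive methods that are measurable or have positive noise bounds, $I_{1/2}(\psi)<\infty$ gives the same for almost every $f$, that is, outside a Haar null set (Theorem 4.2). For these methods the exceptional sets of [8] turn out to be both Haar null and meager (Theorem 4.3). In spaces of type $p$ the exponent $1/2$ improves to $p/(p+1)$. For exact information in spaces of martingale type $p$ the exponent $1$ improves to $p$.

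In §5 we prove that each of these conditions is necessary already for one linear functional on $\ell_p$. For instance, if $\psi(\varepsilon)=\varepsilon/\log^\beta(1/\varepsilon)$ near zero, then over all problems the dense statement holds exactly for $\beta>1$, and the almost-everywhere statement exactly for $\beta>2$.

The upper bound is treated first, in §3. If $\mathrm{MC}^d$ is finite and unbounded and $\alpha>1$, one sequence of measurements reaches accuracy $\alpha\varepsilon$ at diameter criterion cost at most $4\,\mathrm{MC}^d(\varepsilon)$, for all small $\varepsilon$. The growth condition (A) of [8] is not needed, and the constant $4$ cannot be lowered in general.

Lower bounds of this kind originate with Trojan, who treated exact information; see Traub et al. [15, Chapter 10]. Noisy information, including the adaptive case, was studied by Kacewicz and Plaskota [7, 8, 9]; see also Plaskota [14, Chapter 6]. As far as we know, all these bounds concern subsequences, as do the recent bounds of Hinder and Jiang [4] for optimization. The proof of Theorem 4.1 refines Trojan's method of successive invisible perturbations.

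There are related results for sequences of *linear* operators. Müller and Vršovský [12] obtained orbits tending to infinity under summability conditions with exponents $1$ and $2$. Augé [1] proved a subsequence bound outside a $\sigma$-porous and Haar null set; for small sets in this context see also [2]. These results do not apply here, since the error depends nonlinearly on $f$. Also, our conditions have one term for each scale of accuracy, however many steps that scale contains.

Only deterministic methods are considered. We do not settle whether the exponent $p$ in the dense statement persists for noisy information when $p>1$.

## 2. PRELIMINARIES

Let $F$ be a real Banach space, $G$ a normed space, and $S:F\to G$ a nonzero continuous linear operator. Let $K$ be the ball of radius $R$ about $0$ in $F$, and $\Lambda$ a class of linear functionals of norm at most $1$. An observation with precision $\Delta$ costs $c(\Delta)$, where $c:[0,\infty)\to[0,\infty]$ is nonincreasing and positive near $0$.

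A *method* assigns to each sequence $z\in\mathbb R^\infty$ functionals $L_i^z\in\Lambda$ and precisions $\Delta_i^z\ge0$ depending only on $z_1,\dots,z_{i-1}$. It also assigns approximations $\phi_n(z)\in G$, $n\ge0$, depending only on $z_1,\dots,z_n$. The sequence $z$ is *admissible* for $f$ if

$$|z_i-L_i^z(f)|\le\Delta_i^z,\qquad i\ge1 .$$

An admissible initial segment can always be continued by exact values. The method is *exact* if all precisions are zero. It is *nonadaptive* if the functionals and precisions do not depend on $z$, and then we omit $z$ from the quantities they determine. A nonadaptive method is *regular* if all $\Delta_i>0$, or if it is measurable in the sense that each $\phi_n$ is Borel with separable range.

Put $T_n(z)=\sum_{i\le n}c(\Delta_i^z)$, with the conventions $T_\infty(z)=\infty$ and $\min\emptyset=\infty$. The ideal stopping time and its cost are

$$n(f,z,\varepsilon)=\min\{n\ge0:\|Sf-\phi_j(z)\|\le\varepsilon\ \ \forall j\ge n\},\qquad \mathbb C(f,z,\varepsilon)=T_{n(f,z,\varepsilon)}(z).\tag{2.1}$$

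For a nonadaptive method, let $n(f,\varepsilon)$ be the supremum of $n(f,z,\varepsilon)$ over admissible $z$, and let $\mathbb C(f,\varepsilon)=T_{n(f,\varepsilon)}$. This is the cost studied in [8]. It is at least $\mathbb C(f,z,\varepsilon)$ for every admissible $z$.

The diameter of information is

$$d_n(z)=2\sup_{g\in V_n(z)}\|Sg\|,\qquad V_n(z)=\{g:\|g\|\le1,\ |L_i^z(g)|\le\Delta_i^z,\ i\le n\}.\tag{2.2}$$

Let $D\ge1$ be the constant $D_R$ of [8]. The diameter criterion stops at the first $n$ with $d_n(z)\le\varepsilon/D$, and $\mathbb C^d(z,\varepsilon)$ is the corresponding $T_n(z)$. The infimum of $\mathbb C^d(\varepsilon)$ over nonadaptive methods is $\mathrm{MC}^d(\varepsilon)$. Fixing $z$ turns adaptive information into nonadaptive information, so always $\mathbb C^d(z,\varepsilon)\ge\mathrm{MC}^d(\varepsilon)$. For nonadaptive information, the spline algorithm satisfies

$$\mathbb C(f,\varepsilon)\le\mathbb C^d(\varepsilon),\qquad f\in K;\tag{2.3}$$

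see [8, (2.10)].

A set is *Haar null* if it lies in a Borel set $B$ such that, for some compactly supported Borel probability measure $\mu$, we have $\mu(B-f)=0$ for all $f\in F$. Its complement is then *prevalent*. Haar null sets have empty interior and are closed under countable unions [5]. To show that a Borel set $B$ is Haar null, it suffices to find a separably valued random element $X$ with $\mathbb P(f+X\in B)=0$ for all $f$: one restricts the law of $X$ to a compact set of positive measure.

We also use Pettis's theorem: if $B$ is Borel and nonmeager, then $B-B$ is a neighborhood of $0$ [10, Theorem 9.9].

Let $1\le p\le2$. The space $F$ has *type $p$* if there is a constant $A$ such that

$$\mathbb E\Big\|\sum X_j\Big\|^p\le A\sum\mathbb E\|X_j\|^p\tag{2.4}$$

for all finite sequences of independent centered random elements. It has *martingale type $p$* if (2.4) holds for martingale differences. In either case, an infinite series of the corresponding kind with $\sum\mathbb E\|X_j\|^p<\infty$ converges in $L_p$ and almost surely. Both properties hold with $p=1$ in every Banach space, with $p=2$ in Hilbert spaces, and with exponent $p$ in $\ell_p$; see [13].

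## 3. AN UPPER BOUND WITHOUT A GROWTH CONDITION

In [8, Theorem 3.1], blocks of information are concatenated along a geometric sequence of accuracies. This requires the costs to grow geometrically too. We use a geometric sequence of costs instead. The doubling argument, and the recurrence that makes $4$ optimal, are known from online bidding; see [3].

**Theorem 3.1.** (i) *Let $\mathrm{MC}^d$ be finite and unbounded, and let $\alpha>1$. There is a nonadaptive method such that, for all $f\in K$ and all sufficiently small $\varepsilon$,*

$$\mathbb C(f,\alpha\varepsilon)\le\mathbb C^d(\alpha\varepsilon)\le4\,\mathrm{MC}^d(\varepsilon).$$

(ii) *There is a problem with $\mathrm{MC}^d$ finite and unbounded for which*

$$\limsup_{\varepsilon\to0^+}\ \mathbb C^d(\alpha\varepsilon)/\mathrm{MC}^d(\varepsilon)\ge4$$

*for every nonadaptive method and every $\alpha\ge1$.*

*Proof.* (i) The numbers $\varepsilon_j=\inf\{\varepsilon:\mathrm{MC}^d(\varepsilon)<2^j\}$, $j\ge0$, are positive and tend to $0$. Since $\mathrm{MC}^d(\alpha\varepsilon_j)<2^j$, there is a finite block of observations with cost below $2^j$ and diameter at most $\alpha\varepsilon_j/D$. Concatenate these blocks and use the spline algorithm.

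If $2^{j-1}\le\mathrm{MC}^d(\varepsilon)<2^j$, then $\varepsilon\ge\varepsilon_j$, so blocks $0,\dots,j$ suffice for accuracy $\alpha\varepsilon$. Their cost is below $2^{j+1}\le4\,\mathrm{MC}^d(\varepsilon)$. Now apply (2.3).

(ii) Let $F$ be the $\ell_\infty$ space with coordinates $f_0$ and $f_{m,i}$, $1\le i\le m<\infty$. Let $Sf=f_0$ and $c\equiv1$. Write $f_{m,0}=f_0$ and $\sigma_m=1/(m+1)!$. Let $\Lambda_m$ consist of the $m$ functionals

$$\tfrac12(f_{m,i}-f_{m,i-1})\quad(1\le i<m),\qquad \tfrac12(\sigma_mf_{m,m}-f_{m,m-1}),$$

and let $\Lambda$ be the union of these disjoint sets. Exact observation of $\Lambda_m$ has diameter at most $2\sigma_m$.

Conversely, consider a finite set of observations. Let $m$ be the largest index for which all of $\Lambda_m$ is observed, with $m=0$ if there is none. Define $g$ as follows, starting with $g_0=\sigma_m$.

- If all of $\Lambda_k$ is observed, put $g_{k,i}=\sigma_m$ for $i<k$, and $g_{k,k}=\sigma_m/\sigma_k$.
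- Otherwise choose an unobserved functional of $\Lambda_k$, say the $i_0$th. Put $g_{k,i}=\sigma_m$ for $i<i_0$, and $g_{k,i}=0$ for $i\ge i_0$.

Then $\|g\|\le1$ and all observed functionals vanish at $g$, so the diameter is at least $2\sigma_m$. In particular, $\mathrm{MC}^d(2D\sigma_m)=m$.

Given a method, let $m_1<m_2<\cdots$ be the successive positive values of this largest index. If there are only finitely many, then $\mathbb C^d(\varepsilon)=\infty$ for small $\varepsilon$. Otherwise put $W_i=m_1+\dots+m_i$. For $\varepsilon=2D\sigma_{m_i+1}$ and large $i$ we have $\alpha\varepsilon/D<2\sigma_{m_i}$. Hence $\mathbb C^d(\alpha\varepsilon)\ge W_{i+1}$, while $\mathrm{MC}^d(\varepsilon)=m_i+1$.

If the upper limit were below $4$, there would be $\gamma<4$ with $W_{i+1}\le\gamma(W_i-W_{i-1})$ for large $i$. The ratios $x_i=W_i/W_{i-1}>1$ would then satisfy $x_{i+1}\le\gamma(1-1/x_i)\le\gamma x_i/4$, which is impossible. $\square$

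## 4. LOWER BOUNDS

From now on $\psi:(0,1]\to(0,\infty)$ is nondecreasing. To treat finite and infinite costs together, fix any nonincreasing $H:(0,1]\to(0,\infty)$ and put

$$\mathbb C^d_H(z,\varepsilon)=\min\{\mathbb C^d(z,\varepsilon),H(\varepsilon)\}.$$

If $\mathrm{MC}^d$ is finite, the choice $H=1+\mathrm{MC}^d$ gives $\mathbb C^d_H\ge\mathrm{MC}^d$. For a nonadaptive method with finite $\mathbb C^d$, the choice $H=1+\mathbb C^d$ gives $\mathbb C^d_H=\mathbb C^d$. If $\mathrm{MC}^d$ is infinite near $0$, then $\mathbb C^d_H=H$ there, and $H$ may grow as fast as we please.

Define

$$m(z,\varepsilon)=\min\{n\ge0:\ d_n(z)\le\varepsilon/D\ \text{ or }\ T_n(z)\ge H(\varepsilon)\}.$$

This number is nonincreasing in $\varepsilon$, is at least $1$ when $\varepsilon<2D\|S\|$, and satisfies

$$T_{m(z,\varepsilon)}(z)\ge\mathbb C^d_H(z,\varepsilon).\tag{4.1}$$

We begin with two lemmas. The first reduces all accuracies to a sequence.

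**Lemma 4.1.** *Let $q>0$, $I_q(\psi)<\infty$, and $\tau_j=5^{-j}$. There is a nonincreasing sequence $\varepsilon_j\to0$ in $(0,1]$, defined for large $j$, with $\sum(\tau_j/\varepsilon_j)^q<\infty$ and the following property. For any $\lambda>0$ and any $J$, every sufficiently small $\varepsilon$ admits $j\ge J$ such that*

$$\varepsilon_j\le\varepsilon,\qquad\lambda\psi(\varepsilon)\le\tau_j.\tag{4.2}$$

*Proof.* Finiteness of the integral implies $\psi(0^+)=0$. By dominated convergence, choose $\eta_k\in(0,1/k]$ with $I_q(k\min\{\psi,\eta_k\})\le2^{-k}$. Put $\chi=\sup_{k\ge1}k\min\{\psi,\eta_k\}$. Then $\chi$ is positive and nondecreasing, and $I_q(\chi)\le1$. Hence $\chi(0^+)=0$. Moreover, $\chi/\psi\to\infty$ at $0$.

For large $j$ let $\varepsilon_j=\inf\{\varepsilon:\chi(\varepsilon)>\tau_{j+1}\}$. These numbers are positive and decrease to $0$. For small $\varepsilon$, the index $j$ with $\tau_{j+1}<\chi(\varepsilon)\le\tau_j$ is at least $J$ and satisfies (4.2). Finally, $\varepsilon_j<\varepsilon$ implies $\tau_j<5\chi(\varepsilon)$, so

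$$\sum_j\frac{\tau_j^q}{\varepsilon_j^q}=\sum_j\tau_j^q+q\int_0^1\sum_{j:\,\varepsilon_j<\varepsilon}\tau_j^q\,\frac{d\varepsilon}{\varepsilon^{q+1}}\le\sum_j\tau_j^q+\frac{q\,5^q}{1-5^{-q}}I_q(\chi)<\infty.\qquad\square$$

The second lemma is an observation from the proof of [8, Theorem 4.2].

**Lemma 4.2.** *Suppose that $\sum_ic(\Delta_i^z)<\infty$ and $d_n(z)>0$ for all $n$, as is the case when $m(z,\varepsilon)=\infty$ for some $\varepsilon$. Then there is $g\in\bigcap_nV_n(z)$ with $Sg\ne0$.*

*Proof.* Take $\Delta\in(0,1]$ with $c(\Delta)>0$. There is $n$ such that $\Delta_i^z>\Delta$ for all $i>n$. Choose $g'\in V_n(z)$ with $Sg'\ne0$, and put $g=\Delta g'$. $\square$

**Theorem 4.1.** *Consider an arbitrary, possibly adaptive, method. Assume that either*

(i) *$I_1(\psi)<\infty$, or*

(ii) *the method is exact, $F$ has martingale type $p$, and $I_p(\psi)<\infty$.*

*Then each $f$ in a dense subset of $F$ has an admissible sequence $z$ such that, for every $\lambda>0$,*

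$$\mathbb C(f,z,\lambda\psi(\varepsilon))\ge\mathbb C^d_H(z,\varepsilon)\quad\text{for all sufficiently small }\varepsilon.\tag{4.3}$$

*Proof.* (i) Fix $f^*\in F$ and $0<\kappa<1$. We find $f$ with $\|f-f^*\|\le\kappa$. Apply Lemma 4.1 with $q=1$ and put $b_j=4D\tau_j/\varepsilon_j$. Choose $J$ with $\sum_{j\ge J}b_j\le\kappa/2$ and $\varepsilon_J<2D\|S\|$.

Start with $f_J=f^*$ and $n_{J-1}=0$. At the beginning of step $j\ge J$ we have an element $f_j$ and values $z_1,\dots,z_{n_{j-1}}$ such that

$$|z_i-L_i^z(f_j)|\le\Big(\sum_{J\le k<j}b_k\Big)\Delta_i^z,\qquad i\le n_{j-1}.\tag{4.4}$$

Continue these values by the exact observations of $f_j$, and call the resulting sequence $y$.

Suppose first that $m(y,\varepsilon_j)<\infty$, and put $n_j=m(y,\varepsilon_j)-1$. For $j>J$, the values already fixed determine $d_n$ and $T_n$ for $n\le n_{j-1}+1$. Thus $m(y,\varepsilon_{j-1})=n_{j-1}+1$, and so $n_j\ge n_{j-1}$. Fix $z_i=y_i$ for $i\le n_j$. Since $d_{n_j}(y)>\varepsilon_j/D$, there is $g_j\in V_{n_j}(y)$ with $\|Sg_j\|=\varepsilon_j/(2D)$, that is, $\|S(b_jg_j)\|=2\tau_j$. With an arbitrary sign $s_j=\pm1$, set

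$$f_{j+1}=\begin{cases}f_j,&\text{if }\|Sf_j-\phi_{n_j}(y)\|\ge\tau_j,\\ f_j+s_jb_jg_j,&\text{otherwise.}\end{cases}$$

Then (4.4) holds for $j+1$, and

$$\|Sf_{j+1}-\phi_{n_j}(y)\|\ge\tau_j,\qquad\|S(f_{j+1}-f_j)\|\le2\tau_j,\qquad\|f_{j+1}-f_j\|\le b_j.\tag{4.5}$$

Suppose instead that $m(y,\varepsilon_j)=\infty$. Take $g$ from Lemma 4.2. By (4.4), $y$ is admissible for both $f_j$ and $f_j+\kappa g/2$, and both lie within $\kappa$ of $f^*$. Their images under $S$ differ, so for one of them, say $f$, the sequence $\phi_n(y)$ does not converge to $Sf$. Then $\mathbb C(f,y,t)=\infty$ for small $t$, and (4.3) holds with $z=y$.

If the second case never occurs, let $f=\lim f_j$, so that $\|f-f^*\|\le\kappa$. Should only finitely many $z_i$ have been fixed, continue them by exact observations of $f$. Passing to the limit in (4.4) shows that $z$ is admissible for $f$. By (4.5),

$$\|Sf-\phi_{n_j}(z)\|\ge\tau_j-2\sum_{k>j}\tau_k=\tau_j/2 .$$

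Hence $n(f,z,\tau_j/3)\ge n_j+1=m(z,\varepsilon_j)$ for all $j\ge J$. For small $\varepsilon$, choose $j$ as in (4.2) with $3\lambda$ in place of $\lambda$. Then

$$n(f,z,\lambda\psi(\varepsilon))\ge n(f,z,\tau_j/3)\ge m(z,\varepsilon_j)\ge m(z,\varepsilon),$$

and (4.1) gives (4.3).

(ii) Apply Lemma 4.1 with $q=p$. Choose $J$ with $A\sum_{j\ge J}b_j^p<\kappa^p$ and $\varepsilon_J<2D\|S\|$, and run the same construction with independent symmetric random signs. The second case cannot occur, because $c(0)>0$. The right side of (4.4) is always zero.

Each difference $f_{j+1}-f_j$ is $s_j$ times a vector of norm at most $b_j$ that depends only on the earlier signs. So $(f_j)$ is a martingale. By (2.4) it converges almost surely to a limit $f$ with $\mathbb E\|f-f^*\|^p<\kappa^p$. Fix signs for which it converges and $\|f-f^*\|<\kappa$, and conclude as in (i). $\square$

Theorem 4.1 contains [8, Theorem 4.3]. Indeed, given a positive function $h$ with $h(0^+)=0$, choose $t_k\downarrow0$ with $h(t_k)\le2^{-k}$, and let $\psi(\varepsilon)=\max\{t_kh(t_k):t_k\le\varepsilon\}$. Then $I_1(\psi)\le\sum h(t_k)<\infty$, and (4.3) at the points $t_k$ gives part (i) of that theorem. Part (ii) follows with $\psi(\varepsilon)=\varepsilon^2$ and a sufficiently large $H$.

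We now pass from dense sets to prevalent ones. The method, a random series combined with the Borel–Cantelli lemma, is standard.

For a regular nonadaptive method, let $e_n(f)$ be the supremum of $\|Sf-\phi_n(z)\|$ over all $z_1,\dots,z_n$ such that

- $z_i$ is rational and $|z_i-L_i(f)|<\Delta_i$ when $\Delta_i>0$;
- $z_i=L_i(f)$ when $\Delta_i=0$.

The supremum is over countably many choices, each allowed on an open set of $f$, so regularity makes $e_n$ a Borel function. Clearly $e_n(f)>\tau$ implies $n(f,\tau)>n$. If $|L_i(f-f')|\le\Delta_i$ for $i\le n$, then some $z$ is allowed for both $f$ and $f'$, and therefore

$$\|S(f-f')\|\le e_n(f)+e_n(f').\tag{4.6}$$

**Lemma 4.3.** *Let the method be nonadaptive and regular, let $F$ have type $p$, and put $q=p/(p+1)$. Let $\tau_j$ and $\varepsilon_j\le1$ be any positive sequences tending to $0$ with $\sum(\tau_j/\varepsilon_j)^q<\infty$. Put $E_j=\{f:n(f,\tau_j)<m(\varepsilon_j)\}$. Then $\limsup E_j$ is Haar null and $\liminf E_j$ is meager.*

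*Proof.* Suppose first that Lemma 4.2 applies, and take its element $g$. Let $B=\{f:e_n(f)\to0\}$. Outside this Borel set, $n(f,\tau)=\infty$ for small $\tau$, so $\limsup E_j\subset B$. By (4.6), $B-B$ contains no $tg$ with $0<|t|\le1$. Thus $B$ is meager by Pettis's theorem. Each translate of $B$ meets the segment $[0,g]$ at most once, so $B$ is also Haar null.

Otherwise all $m(\varepsilon_j)$ are finite. Put $b_j=4D\tau_j/\varepsilon_j$ and $a_j=b_j^{1/(p+1)}$. Discarding finitely many indices, assume that $a_j\le1/2$ and $n_j=m(\varepsilon_j)-1\ge0$. Choose $g_j\in V_{n_j}$ with $\|Sg_j\|=\varepsilon_j/(2D)$. The Borel set $B_j=\{f:e_{n_j}(f)\le\tau_j\}$ contains $E_j$, and (4.6) gives

$$f,\ f+tg_j\in B_j,\quad|t|\le1\quad\Longrightarrow\quad|t|\le b_j.\tag{4.7}$$

Let $\xi_j$ be independent and uniform on $[-1,1]$. Since $\sum a_j^p=\sum b_j^q<\infty$, the series $X=\sum\xi_ja_jg_j$ converges almost surely. Fix $f$, and condition on all $\xi_k$ with $k\ne j$. By (4.7), the values of $\xi_ja_j$ for which $f+X\in B_j$ lie in an interval of length $b_j$. Hence

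$$\mathbb P(f+X\in B_j)\le\frac{b_j}{2a_j}=\frac{b_j^q}{2}.$$

By the Borel–Cantelli lemma, $\mathbb P(f+X\in\limsup B_j)=0$. This proves the first assertion.

By (4.7), the difference set of $\bigcap_{j\ge k}B_j$ omits $2b_jg_j$ for all large $j$, and these vectors tend to $0$. So each such intersection is meager, which proves the second assertion. $\square$

**Theorem 4.2.** *Let the method be nonadaptive and regular. Let $F$ have type $p$, where $p=1$ is always allowed, and let $I_{p/(p+1)}(\psi)<\infty$. Then, for all $f$ outside a Haar null set and every $\lambda>0$,*

$$\mathbb C(f,\lambda\psi(\varepsilon))\ge\mathbb C^d_H(\varepsilon)\quad\text{for all sufficiently small }\varepsilon.$$

*Proof.* Apply Lemma 4.3 to the sequences of Lemma 4.1. If $f\notin\limsup E_j$ and $\varepsilon$ is small, (4.2) gives an index $j$ with

$$n(f,\lambda\psi(\varepsilon))\ge n(f,\tau_j)\ge m(\varepsilon_j)\ge m(\varepsilon).$$

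Now use (4.1). $\square$

The next theorem concerns the two sets shown in [8, Theorem 4.3] to have empty interior. It needs no integral condition.

**Theorem 4.3.** *For a regular nonadaptive method, the following sets are Haar null and meager.*

(i) *If $\mathrm{MC}^d$ is finite, and $h$ is any positive function with $h(0^+)=0$: the set of $f$ such that, for some $\lambda\ge0$, $\mathbb C(f,\lambda h(\varepsilon)\varepsilon)<\mathrm{MC}^d(\varepsilon)$ for all small $\varepsilon$.*

(ii) *If $\mathrm{MC}^d$ is infinite near $0$, and $H_0$ is any finite function: the set of $f$ such that, for some $\lambda\ge0$, $\mathbb C(f,\lambda\varepsilon)\le H_0(\varepsilon)$ for all small $\varepsilon$.*

*Proof.* For (i), take $H=1+\mathrm{MC}^d$, choose $\varepsilon_j\downarrow0$ with $h(\varepsilon_j)\le4^{-j}$, and put $\tau_j=jh(\varepsilon_j)\varepsilon_j$. For (ii), take $\varepsilon_j=2^{-j}$, $\tau_j=j4^{-j}$, and $H$ with $H(2^{-j})>H_0(4^{-j})$. In both cases (4.1) shows that the set lies in $\liminf E_j$, and Lemma 4.3 applies with $p=1$. $\square$

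## 5. NECESSITY OF THE INTEGRAL CONDITIONS

For $1\le p\le2$ consider the problem

$$F=\ell_p,\qquad G=\mathbb R,\qquad Sf=\sum_{i\ge1}16^{-i}f_i,\qquad c\equiv1,$$

with $\Lambda$ the class of coordinate functionals. Its minimal cost $\mathrm{MC}^d$ is finite. We use the exact nonadaptive information $z_i=f_i$. Given an algorithm, call $f$ *exceptional* if $\mathbb C(f,\psi(\varepsilon))<\mathrm{MC}^d(\varepsilon)$ for some arbitrarily small values of $\varepsilon$.

**Theorem 5.1.** (i) *If $I_p(\psi)=\infty$, there is a linear algorithm for which every $f$ is exceptional.*

(ii) *If $I_{p/(p+1)}(\psi)=\infty$, there is a Borel algorithm for which the set of exceptional $f\in K$ is not Haar null.*

*Proof.* Put $\varepsilon_k=16^{-k-1}$ for $k\ge1$. Any $k$ observations miss one of the first $k+1$ coordinates, so their diameter is at least $2\varepsilon_k$. Thus $\mathrm{MC}^d(\varepsilon_k)>k$. Consequently $f$ is exceptional if, for infinitely many $k$,

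$$|Sf-\phi_j(z)|\le\psi(\varepsilon_k)\qquad\text{for all }j\ge k.\tag{5.1}$$

By monotonicity, $I_q(\psi)=\infty$ implies $\sum_k(\psi(\varepsilon_k)/\varepsilon_k)^q=\infty$.

Let $P_j=\sum_{i\le j}16^{-i}f_i$ and $u_k=\sum_{i>k}8^{k+1-i}|f_i|$. Young's convolution inequality gives $(u_k)\in\ell_p$, and

$$|Sf-P_j|\le2^{k-j}\varepsilon_ku_k,\qquad j\ge k.\tag{5.2}$$

(i) Take $\phi_j=P_j$. Since $\sum u_k^p<\infty$, we have $u_k\le\psi(\varepsilon_k)/\varepsilon_k$ infinitely often. For these $k$, (5.2) gives (5.1).

(ii) The algorithm will guess that $Sf$ lies very close to a point of a coarse grid, and will keep the guess until the data refute it. That some guesses succeed is shown as in the divergence case of Khintchine's theorem on Diophantine approximation.

*The algorithm.* Let $q=p/(p+1)\ge1/2$ and $\eta=1/24$. Put

$$\tau_k=\min\{\psi(\varepsilon_k),\eta^2\varepsilon_k\},\qquad\theta_k=(\tau_k/\varepsilon_k)^{1/(p+1)}.$$

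Then $\tau_k$ is nonincreasing, $\theta_k^p\le\eta$, and $\sum\theta_k^p=\infty$. Let $w_k$ be the largest integer power of $2$ not exceeding $\theta_k\varepsilon_k=\tau_k^{1/(p+1)}\varepsilon_k^q$, and let $\rho_k=\tau_k/w_k$. Then

$$w_{k+1}\le w_k/4,\qquad\theta_k^p\le\rho_k\le2\theta_k^p\le2\eta.\tag{5.3}$$

The grids $\Gamma_k=w_k\mathbb Z$ increase with $k$ and have period $1$. For $1\le k\le j$ put $t_{k,j}=\eta2^{k-j}w_k$. These tolerances decrease in each index.

At step $j$, select the least $l\in\{1,\dots,j\}$ with $\operatorname{dist}(P_j,\Gamma_l)\le t_{l,j}$, and let $\phi_j$ be the point of $\Gamma_l$ nearest to $P_j$. If there is no such $l$, let $\phi_j=P_j$. This algorithm is Borel.

*A sufficient condition for (5.1).* Call $x\in\Gamma_k$ *fresh* if $\operatorname{dist}(x,\Gamma_l)>2t_{l,k}$ for all $l<k$. Let $A_k$ be the set of real numbers within $\tau_k/4$ of a fresh point of $\Gamma_k$. Call $k$ *good* for $f$ if $\varepsilon_ku_k\le\eta w_k/2$. We claim that (5.1) holds whenever $k$ is good and $Sf\in A_k$.

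Let $x$ be the fresh point near $Sf$, and let $j\ge k$. By (5.2), $|Sf-P_j|\le t_{k,j}/2$. With (5.3), this gives

$$|P_j-x|\le t_{k,j}/2+\tau_k/4\le t_{k,k}.$$

For $l<k$ it follows that $\operatorname{dist}(P_j,\Gamma_l)>2t_{l,k}-t_{k,k}\ge t_{l,j}$. So no $l<k$ is selected. There are now two cases.

- If $t_{k,j}\ge\tau_k/2$, then $|P_j-x|\le t_{k,j}<w_k/2$. Thus $\phi_j=x$, and the error is at most $\tau_k/4$.
- If $t_{k,j}<\tau_k/2$, then $|\phi_j-P_j|\le t_{k,j}$, whether some $l\ge k$ is selected or none is. The error is at most $3t_{k,j}/2<\tau_k$.

This proves the claim.

*The measure of the sets $A_k$.* Write $|\cdot|$ for Lebesgue measure modulo $1$. The proportion of points of $\Gamma_k$ that are not fresh is at most

$$\sum_{l<k}\frac{w_k}{w_l}\Big(1+\frac{4t_{l,k}}{w_k}\Big)\le\sum_{l<k}\big(4^{l-k}+4\eta2^{l-k}\big)\le\frac12 .$$

Hence $|A_k|\ge\rho_k/4$.

Let $l<k$. A fresh point of $\Gamma_k$ whose interval meets $A_l$ lies within $\tau_l/2$ of $\Gamma_l$, but not in $\Gamma_l$. There are at most $\tau_l/w_k$ such points for each point of $\Gamma_l$. Therefore

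$$|A_l\cap A_k|\le\frac1{w_l}\cdot\frac{\tau_l}{w_k}\cdot\frac{\tau_k}2=\frac{\rho_l\rho_k}2\le8|A_l||A_k|.$$

The Kochen–Stone lemma [11] states that, for events whose probabilities have a divergent sum,

$$|\limsup A_k|\ge\limsup_{n}\frac{\big(\sum_{k\le n}|A_k|\big)^2}{\sum_{k,l\le n}|A_k\cap A_l|}.$$

Thus, for any set $Q$ of indices with $\sum_{k\in Q}\theta_k^p=\infty$, the numbers belonging to $A_k$ for infinitely many $k\in Q$ have measure at least $1/8$.

*Conclusion.* Fix $f$. If $k$ is not good, then $u_k>\eta\theta_k/4$. Since $\sum u_k^p<\infty$, the sum of $\theta_k^p$ over good $k$ diverges. Let $\mathbf e$ be the first unit vector. Replacing $f$ by $f+16t\mathbf e$ leaves every $u_k$ unchanged and adds $t$ to $Sf$.

Let $B$ be the Borel set of elements satisfying (5.1) for infinitely many $k$. We have shown that, for every $f$, the set of $t\in[0,1]$ with $f+16t\mathbf e\in B$ has measure at least $1/8$. By Fubini's theorem, every Borel probability measure $\mu$ satisfies

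$$\int_0^1\mu(B-16t\mathbf e)\,dt\ge\frac18 .$$

So $B$ is not Haar null.

Countably many translates of $K$ cover $F$, so $B\cap(K+v)$ is not Haar null for some $v$. The algorithm $z\mapsto\phi_j(z+v)-Sv$ has the same errors at $f$ as $\phi$ has at $f+v$, and it has the required property. $\square$

The conditions in Theorems 4.1 and 4.2 are thus necessary and sufficient for the classes of problems those theorems cover. A particular problem may need less, as the approximation problem considered in [8] shows.

**Example.** Let $F=C^r([0,1]^s)$, $r,s\ge1$, normed by the largest uniform norm of the derivatives of order at most $r$. Let $S$ be the embedding into $C([0,1]^s)$, let $\Lambda$ consist of point evaluations, and let $c(\Delta)=\max\{0,\log_2(1/\Delta)\}$. Then $\mathrm{MC}^d(\varepsilon)=\Theta(\varepsilon^{-s/r}\log(1/\varepsilon))$ by [6]. We show the following.

*For every regular nonadaptive method and every positive function $U(\varepsilon)=o(\varepsilon^{-s/r}\log(1/\varepsilon))$, a prevalent set of $f$ satisfies $\mathbb C(f,\varepsilon)\ge U(\varepsilon)$ for all sufficiently small $\varepsilon$.*

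Here $d_n>0$ for all $n$. If $\sum c(\Delta_i)<\infty$, the first paragraph of the proof of Lemma 4.3 gives the assertion. Otherwise let $\tau_j=2^{-j}$, and let $U_j$ be the supremum of $U$ on $(\tau_{j+1},\tau_j]$. Consider only $j\ge J$, where $J\ge5$ is so large that these suprema are finite. Let $n_j$ be the largest $n$ with $T_n<U_j$. At most $U_j/(j-2)$ of the first $n_j$ observations have $\Delta_i\le4\tau_j$; call their nodes *precise* at level $j$.

Choose a nondecreasing sequence $M_j$ of powers of $2^s$ with

$$M_j\ge\max\{j^3,\,4U_j/(j-2)\},\qquad M_j=o(2^{js/r}).$$

At level $j$, divide the unit cube into $M_j$ equal open cubes. Select $j$ of them that contain no precise node and avoid all previously selected cubes. This is possible because the nodes exclude at most a quarter of the cubes, and the earlier cubes have total volume at most $\sum_{i\ge5}i^{-2}<1/4$.

In each selected cube place a scaled copy of a fixed smooth nonnegative bump, with height $2\tau_j$. Its norm is $O(\tau_jM_j^{r/s})=o(1)$. The supports are disjoint, so the sum $X$ of all the bumps, with independent coefficients uniform on $[-1,1]$, converges in $F$.

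Fix $f$ and all coefficients outside level $j$. Changing the remaining $j$ coefficients changes each of the first $n_j$ observed functionals by at most $\Delta_i$. By (4.6), the coefficient vectors with $e_{n_j}(f+X)\le\tau_j$ lie in a cube of side $1$, which has probability at most $2^{-j}$. By the Borel–Cantelli lemma, a prevalent set of $f$ has $e_{n_j}(f)>\tau_j$ for all large $j$. For these $f$ and $\varepsilon\in(\tau_{j+1},\tau_j]$ we get $\mathbb C(f,\varepsilon)\ge T_{n_j+1}\ge U(\varepsilon)$. $\square$

*Remark* 1. In Theorem 4.2, "Haar null" cannot be replaced by "meager", whatever $\psi$ is. In the problem of Theorem 5.1, each $u_k$ is continuous in $f$, and $u_k=0$ for large $k$ when $f$ is finitely supported. So the $f$ with $u_k<\psi(\varepsilon_k)/\varepsilon_k$ infinitely often form a dense $G_\delta$ set. All of them are exceptional for $\phi_j=P_j$.

*Remark* 2. Theorem 4.2 does not extend to all Borel adaptive methods. Consider integration on $C[0,1]$ from exact point values, with $c\equiv1$. Then $\mathrm{MC}^d$ is infinite near $0$. Let $Y_1,Y_2,\dots$ be Borel functions of period $1$ that are independent and uniform on $[0,1]$ under Lebesgue measure on a period. Observe $z_1=f(0)$, then observe $f(Y_1(z_1)),f(Y_2(z_1)),\dots$, and output the running mean of the latter values.

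For each $f$ and almost every constant $t$, the law of the iterated logarithm shows that the error at $f+t$ is $O(n^{-1/3})$. The cost is therefore $O(\varepsilon^{-3})$ on a prevalent set. The conclusion of Theorem 4.2 fails for this method with $\psi(\varepsilon)=\varepsilon^2$ and $H(\varepsilon)=e^{1/\varepsilon}$, although Theorem 4.1 still applies.

## BIBLIOGRAPHY

1. J.-M. Augé, *Orbits of linear operators and Banach space geometry*, arXiv:1204.2046, 2012.
2. F. Bayart, É. Matheron, and P. Moreau, *Small sets and hypercyclic vectors*, Comment. Math. Univ. Carolin. **49** (2008), 53–65.
3. M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, *Incremental medians via online bidding*, Algorithmica **50** (2008), 455–478.
4. O. Hinder and Y. Jiang, *Asymptotic lower bounds for continuous optimization*, arXiv:2609.34303, 2026.
5. B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. **27** (1992), 217–238.
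6. B. Z. Kacewicz and L. Plaskota, *On the minimal cost of approximating linear problems based on information with deterministic noise*, Numer. Funct. Anal. Optim. **11** (1990), 511–529.
7. ———, *Noisy information for linear problems in the asymptotic setting*, J. Complexity **7** (1991), 35–57.
8. ———, *Termination conditions for approximating linear problems with noisy information*, Math. Comp. **59** (1992), 503–513.
9. ———, *The minimal cost of approximating linear operators using perturbed information—the asymptotic setting*, J. Complexity **9** (1993), 113–134.
10. A. S. Kechris, *Classical descriptive set theory*, Springer, New York, 1995.
11. S. Kochen and C. Stone, *A note on the Borel–Cantelli lemma*, Illinois J. Math. **8** (1964), 248–251.
12. V. Müller and J. Vršovský, *Orbits of linear operators tending to infinity*, Rocky Mountain J. Math. **39** (2009), 219–230.
13. G. Pisier, *Martingales in Banach spaces*, Cambridge Univ. Press, Cambridge, 2016.
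14. L. Plaskota, *Noisy information and computational complexity*, Cambridge Univ. Press, Cambridge, 1996.
15. J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-based complexity*, Academic Press, New York, 1988.
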